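# Settling the Cost of Dimension Reduction for Mixtures of Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for mixtures of Gaussians often begin by mapping the data to a line. We ask how much of the statistical distance between two mixtures can survive such a map. For any two mixtures of $k$ Gaussians in $\mathbb R^n$, we show that one convex quadratic function keeps a constant fraction of it: the probabilities of some ellipsoid differ by at least $c_k$ times the statistical distance. The constant does not depend on the dimension, and nothing is assumed about the weights, means or covariances. Consequently, for fixed $k$, density estimation takes $\Theta(n^2/\epsilon^2)$ samples, with no logarithmic factors.

We then determine what linear reductions lose. Up to constants depending on $k$, the best projection to $d$ dimensions keeps a fraction $(d/n)^{k-1/2}$ of the distance, a suitably drawn random projection keeps $(d/n)^{2k-1}$, and Gaussian noise of relative variance $\sigma^2$ keeps $(1+\sigma^2)^{-(2k-1)}$. The main new tool is a dimension-free inequality for tensors: a short sum of products of vectors and matrices correlates with a single such product, however much its terms cancel.

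Finally, we prove that all three exponents are optimal.

## 1 Introduction

Moitra and Valiant [MV] learn a mixture of Gaussians by projecting it onto lines, adding noise, and solving the resulting univariate problems. Projection and noise both destroy information, and much of their algorithm is devoted to recovering from this. Here we ask how much is destroyed, and whether some other reduction to one dimension avoids the loss. We answer both questions up to factors that depend only on the number of components. The rest of this section reviews earlier work, states the results, and explains why mixtures are harder than single Gaussians.

A *$k$-GMM* is a density $F=\sum_{i=1}^k w_i\,\mathcal N(\mu_i,\Sigma_i)$ on $\mathbb R^n$, with nonnegative weights summing to one and positive definite covariances. The *statistical distance* is $D(F,F')=\frac12\|F-F'\|_1$. For a matrix $M$, we write $MF$ for the law of $Mx$ when $x\sim F$.

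### 1.1 A Brief History

Dasgupta [Da] used random projections to learn well-separated mixtures, and Vempala and Wang [VW] used spectral projections. Kalai, Moitra and Valiant [KMV] showed that two overlapping components in isotropic position remain distinguishable on a random line. Moitra and Valiant [MV] observed that this fails for three components, and got around the failure by recursive clustering. Belkin and Sinha [BS] gave another reduction to bounded dimension. These arguments follow the parameters of the components, rather than the distance between two whole mixtures.

Fraiman, Moreno and Ransford [FMR] proved that $O(kn^2)$ exact projections determine a $k$-GMM. Quantitative results are available when the components share a covariance. Davies et al. [DMPR] bound the distance between two-component mixtures from below. Doss et al. [DWYZ] give a dimension-free comparison with moments for bounded location mixtures, whose moment tensors have low rank.

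For unequal covariances, Liu and Moitra [LM] showed that boundedly many Hermite moments capture the statistical distance up to logarithmic factors, provided the components are well conditioned and not far apart. Nguyen, Le, Rinaldo and Ho [NLRH] recently obtained sharp inequalities between parameter error and density error, in fixed dimension and for compact parameter sets. None of these results determines how the loss of a projection depends on the dimension.

### 1.2 Main Results

Throughout, $F$ and $F'$ are arbitrary $k$-GMMs on $\mathbb R^n$, and $c_k>0$ depends only on $k$.

The best test between them is the set $\{F>F'\}$, which is cut out by a sum of $2k$ exponentials. Our main theorem says that a far simpler set does almost as well.

**Theorem 1.** *There is an ellipsoid $E$ such that $|F(E)-F'(E)|\ge c_k\,D(F,F')$.*

So a quadratic map to the line loses only a constant factor. Linear maps lose more.

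**Theorem 2.** *Let $1\le d\le n$.*

*(a) There is a $d\times n$ matrix $M$ such that*
$$D(MF,MF')\ge c_k\,(d/n)^{k-1/2}\,D(F,F').$$

*(b) There is a component $\mathcal N(\mu_i,\Sigma_i)$ of $F$ with the following property. If the $d$ rows of $M$ are drawn independently from $\mathcal N(0,\Sigma_i^{-1})$, then with probability at least $1-\delta$,*
$$D(MF,MF')\ge c_{k,\delta}\,(d/n)^{2k-1}\,D(F,F').$$

Part (b) restores a random projection lemma for every $k$. The directions should be isotropic for one component, rather than for the whole mixture. The $k$ candidate distributions depend only on $F$.

**Theorem 3.** *Suppose $0\preceq\Gamma\preceq\sigma^2\Sigma_i$ for every component of $F$. Then*
$$D\big(F*\mathcal N(0,\Gamma),\,F'*\mathcal N(0,\Gamma)\big)\ge c_k\,(1+\sigma^2)^{-(2k-1)}\,D(F,F').$$

In all three bounds, the loss for $k$ components is the $(2k-1)$th power of the loss for one. This cannot be improved, even for well-conditioned mixtures.

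**Proposition 4.** *For all $k,n,d,\sigma$, each bound in Theorems 2 and 3 is attained, up to a factor depending only on $k$, by a pair with $D(F,F')\ge c_k$ and all covariances between $I$ and $2I$. In 2(a) the matching upper bound holds for every $M$. In 2(b) it holds for each component with probability at least $0.99$.*

Our constants come from compactness arguments, and we give no explicit bound on their dependence on $k$.

### 1.3 Applications

Ashtiani et al. [ABH+] showed that $\tilde O(kn^2/\epsilon^2)$ samples suffice for density estimation. For fixed $k$, Doss et al. [DWYZ] obtained a rate without logarithms for bounded location mixtures. Theorem 1 gives one for all mixtures.

**Corollary 5.** *From $O_k((n^2+\log(1/\delta))/\epsilon^2)$ samples of a $k$-GMM $F$, one can produce a $k$-GMM $\hat F$ with $D(F,\hat F)\le\epsilon$ with probability at least $1-\delta$. This holds even if an adversary replaces a $c_k\epsilon$ fraction of the samples.*

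*Proof.* Ellipsoids have VC dimension $O(n^2)$. By the VC inequality [DL], after $O((n^2+\log(1/\delta))/\alpha^2)$ samples, with probability $1-\delta$ the empirical measure is within $\alpha$ of $F$ on every ellipsoid. Replacing an $\alpha$ fraction of the samples raises this to at most $2\alpha$. Output any $k$-GMM within $2\alpha$ of the empirical measure on every ellipsoid. Theorem 1 gives $D(F,\hat F)\le4\alpha/c_k$. ∎

Already a single Gaussian requires $\Omega(n^2/\epsilon^2)$ samples [DMR]. We make no claim about the running time of this estimator.

**Corollary 6.** *Suppose all covariances of $F$ are at least $I$, and each sample is observed with independent $\mathcal N(0,\sigma^2I)$ noise, with $\sigma$ known. Then $O_k((1+\sigma^2)^{4k-2}n^2/\epsilon^2)$ samples suffice to estimate $F$ to statistical distance $\epsilon$ with probability $0.99$.*

To see this, run the same estimator over the mixtures $\hat F*\mathcal N(0,\sigma^2I)$ and apply Theorem 3. Section 7 shows that the power of $\sigma$ is optimal. For $k=2$ it is the $\sigma^{12}$ of Hardt and Price [HP].

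### 1.4 Comparing One Gaussian to Many

For $k=1$, the results follow from diagonalizing one covariance against the other. Three obstacles appear for larger $k$.

First, components cancel. The distance $D(F,F')$ can be far smaller than the distance between any two components, so errors must be measured against the cancelled sum.

Second, the moment tensors do not have low rank. A general tensor of order $r$ can lose a factor of about $n^{(r-1)/2}$ on every line. We must show that ours lose only $n^{r/4}$.

Third, the components need not have a common scale. For example, the planar mixtures
$$F_\beta=\tfrac12\mathcal N(0,\mathrm{diag}(\beta,1))+\tfrac12\mathcal N(0,\mathrm{diag}(2-\beta,1))$$
are isotropic, and $D(F_\beta,F_{\beta^2})\to\frac12$ as $\beta\to0$. Yet the projected distance tends to zero on every fixed line except the first axis.

## 2 Outline and Definitions

The proof has four steps.

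1. On the line, low-order moments control the contribution of any separated group of components (Section 3).
2. A tensor inequality transfers this to every dimension, with no loss (Section 4).
3. We group the components into clusters, and build one quadratic function that detects the largest cluster and pushes distant clusters out of view (Section 5).
4. A recursion over scales converts a loss in the moments into a loss in statistical distance (Section 6).

### 2.1 Definitions

We work with *signed mixtures* $f=\sum_i a_iG_i$ of at most $m$ Gaussians $G_i=\mathcal N(\mu_i,\Sigma_i)$, with real coefficients. For $f=F-F'$ we take $m=2k$. Put $R=2^m$, and let $\gamma$ be the standard Gaussian density. Constants $c,C$ depend only on $m$ and on parameters named in the statement at hand. They never depend on the dimension.

A *form* $h$ is a real homogeneous polynomial. We identify it with its symmetric coefficient tensor, and use the Frobenius inner product and norm. Then $\|hh'\|\le\|h\|\|h'\|$ and $\|h\circ P\|\le\|P\|_{\rm op}^{\deg h}\|h\|$.

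**Definition 1.** An *exponential sum* is a function $\Phi=\sum_i a_ie^{p_i}$ with at most $m$ terms, where $p_i=\ell_i+q_i$ is a linear form plus a quadratic form. We write $\Phi^{[r]}$ for the degree-$r$ part of its Taylor series, and set
$$|\Phi|_j=\max_{0\le r\le j}\|\Phi^{[r]}\|,\qquad s(\ell+q)=\|\ell\|+\|q\|^{1/2}.$$
For a set $S$ of indices, $\Phi_S$ and $f_S$ denote the corresponding partial sums.

The quantity $s(p-p')$ is a metric, essentially the heat distance of [NLRH]. It satisfies $s(p(\cdot/\lambda))=s(p)/\lambda$. If $s(p)\le1$, then $|e^p\Phi|_R\le C|\Phi|_R$.

The exponential sum *of a signed mixture* $f$ is
$$\Phi(z)=\int e^{z\cdot x-z\cdot z/2}f(x)\,dx .$$
Its exponents are $p_i(z)=\mu_i\cdot z+\frac12z^T(\Sigma_i-I)z$.

**Definition 2.** A form of degree at most $R$ is *split* if it is a linear combination of at most $mR$ products of linear and quadratic forms.

For $r\le R$, the form $\Phi^{[r]}=\sum_i\sum_{j\le r/2}a_i\ell_i^{r-2j}q_i^j/((r-2j)!\,j!)$ is split.

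Several proofs consider a sequence of counterexamples, with $m$ fixed and everything else varying, including the dimension. We suppress the sequence index and pass to subsequences freely. In particular, each of the finitely many nonnegative quantities under discussion is assumed to converge in $[0,\infty]$. We write $a\lesssim b$ if $a=O(b)$ along the subsequence. Standard facts about Gaussians are collected in Appendix D.

## 3 A Robust Univariate Bound

The first lemma says that an exponential sum is controlled by boundedly many Taylor coefficients, whatever the sizes of the $a_i$. Its proof uses the differential operators of Liu and Moitra [LM].

**Lemma 7.** *Let $\Phi(t)=\sum_i a_ie^{b_it+c_it^2}$ have at most $m$ terms, with complex parameters satisfying $|b_i|,|c_i|\le\Lambda$, where $\Lambda\ge1$. Then for all complex $t$,*
$$|\Phi(t)|\le C\Lambda^Re^{2\Lambda(|t|+|t|^2)}\,|\Phi|_R .$$

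The second lemma reduces the degree to $2m-2$, which is the source of all our exponents. It rests on the zero-crossing argument of [KMV, MV].

**Definition 3.** The pair $(\Phi,S)$ is *$L$-separated* if $s(p_i)\le L$ for all $i$, and $s(p_i-p_j)\ge1/L$ whenever $i\in S$ and $j\notin S$.

**Lemma 8.** *In dimension one, if $(\Phi,S)$ is $L$-separated, then $|\Phi_S|_R\le C_L|\Phi|_{2m-2}$.*

No separation is required inside $S$ or inside its complement. Both proofs are in Appendix A.

## 4 Finding a Direction

### 4.1 Outline

To use Lemma 8 in high dimension, we want a vector at which a split form takes a value comparable to its norm. This is easy for a single product. For a sum of products, the terms may be much larger than the sum, and none of them need correlate with it. We show that some other product does.

### 4.2 Correlating with a Product

Call a real tensor of order $r$ *elementary* if it is a tensor product of vectors and matrices, over some partition of its $r$ slots into singletons and pairs.

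**Theorem 9.** *Let $T$ be a sum of $W$ elementary tensors of order $r\ge1$, possibly over different partitions. Then there is an elementary tensor $Y$ with $\|Y\|=1$ and $\langle T,Y\rangle\ge(3Wr)^{-r}\|T\|$.*

The statement is reminiscent of the fact that low partition rank implies bias over finite fields [Lo]. Expanding a fourth moment into contractions, as we do below, is familiar from [NP].

*Proof.* We use induction on $r$, the cases $r\le2$ being trivial. Let $\|T\|=1$. For $A\subseteq[r]$, let $T_A$ be $T$ viewed as a matrix whose rows are indexed by the slots in $A$. Put $\pi(A)=\operatorname{tr}\big((T_AT_A^T)^2\big)$, so that $\pi(A)\le\|T_A\|_{\rm op}^2\le1$.

Set $N=2Wr^2$. Draw independent standard complex Gaussian vectors $z_{j,a}$, for $2\le j\le r$ and $a\in[N]$. For $\alpha=(\alpha_2,\dots,\alpha_r)\in[N]^{r-1}$ define
$$w_\alpha=T(\,\cdot\,,z_{2,\alpha_2},\dots,z_{r,\alpha_r}),\qquad V=N^{1-r}\sum_\alpha w_\alpha w_\alpha^* .$$

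An elementary summand contributes to $w_\alpha$ a multiple either of a fixed vector, or of $Xz_{j,\alpha_j}$ for a fixed matrix $X$ and a fixed $j$. Hence $V$ has rank at most $WN$. Since $\mathbb E\operatorname{tr}V=1$,
$$\mathbb E\operatorname{tr}V^2\ge\frac{\mathbb E(\operatorname{tr}V)^2}{WN}\ge\frac1{WN}. \tag{1}$$

We now compute the left side. The quantity $|\langle w_\alpha,w_\beta\rangle|^2$ contains four copies of $T$, belonging to $w_\alpha,\bar w_\beta,\bar w_\alpha,w_\beta$. The first slot joins them in the pattern $(12)(34)$. By Wick's formula, a slot with $\alpha_j\ne\beta_j$ joins them in the pattern $(13)(24)$, and a slot with $\alpha_j=\beta_j$ contributes the sum of both patterns. Thus
$$\mathbb E|\langle w_\alpha,w_\beta\rangle|^2=\sum_{A\subseteq\{j:\,\alpha_j=\beta_j\}}\pi(\{1\}\cup A).$$
Averaging over $\alpha$ and $\beta$ gives
$$\mathbb E\operatorname{tr}V^2=\sum_{A\subseteq\{2,\dots,r\}}N^{-|A|}\,\pi(\{1\}\cup A). \tag{2}$$

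The terms with $|A|\ge2$ total at most $r^2/N^2=1/(2WN)$. The remaining weights $N^{-|A|}$ total at most $2$. By (1), some set $A'$ of one or two slots has $\pi(A')\ge1/(4WN)$, and hence $\|T_{A'}\|_{\rm op}\ge1/(3Wr)$.

So there is a vector or matrix $X$ of norm one whose contraction with $T$ on $A'$ is a tensor $T'$ of norm at least $1/(3Wr)$. Contracting an elementary tensor with $X$ merges at most two of its factors into a scalar, a vector or a matrix. Therefore $T'$ is again a sum of $W$ elementary tensors. Obtain $Y'$ from $T'$ by induction, and take $Y=X\otimes Y'$. ∎

Call a form *basic* if it has norm at most one and is either linear or positive semidefinite quadratic.

**Corollary 10.** *For each split form $h$ there are basic forms $y_1,\dots,y_v$ of total degree $\deg h$ with $|\langle h,y_1\cdots y_v\rangle|\ge c\|h\|$.*

*Proof.* For degree zero, take the empty product. Otherwise the tensor of $h$ is a sum of at most $mR\cdot R!$ elementary tensors, so Theorem 9 applies. Because this tensor is symmetric, we may symmetrize each matrix in $Y$. Write each as the difference of its positive and negative parts, expand, and keep the largest term. ∎

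### 4.3 Directions and Subspaces

The next two lemmas are proved in Appendix B. In both, $h_1,\dots,h_J$ are split forms on $\mathbb R^n$, and constants may depend on $J$.

**Lemma 11.** *There is $\xi\in\mathbb R^n$ with $\|\xi\|\le Cn^{1/4}$ and $c\|h_j\|\le|h_j(\xi)|\le C\|h_j\|$ for all $j$.*

**Lemma 12.** *Let $1\le d\le n$.*

*(a) Some $d$-dimensional subspace $U$ has $\|h_j|_U\|\ge c\,(d/n)^{(\deg h_j)/4}\|h_j\|$ for all $j$.*

*(b) With probability at least $1-\delta$, a uniformly random $d$-dimensional subspace has $\|h_j|_U\|\ge c_\delta(d/n)^{(\deg h_j)/2}\|h_j\|$ for all $j$.*

We can now lift the univariate bound.

**Lemma 13.** *In every dimension, if $(\Phi,S)$ is $L$-separated, then $|\Phi_S|_R\le C_L|\Phi|_{2m-2}$.*

*Proof.* Apply Lemma 11 to all the forms $\ell_i$, $q_i$, $\ell_i-\ell_j$, $q_i-q_j$, $\Phi^{[r]}$ and $\Phi_S^{[r]}$, for $r\le R$. The univariate sum $t\mapsto\Phi(t\xi)$, with the same set $S$, is $CL$-separated. Its Taylor coefficients through degree $R$ are comparable in size to the $\|\Phi^{[r]}\|$, and likewise for $\Phi_S$. Now apply Lemma 8. ∎

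## 5 Clustering and Ellipsoids

### 5.1 Outline

Given a sequence of signed mixtures, put $i$ and $j$ in the same *cluster* if $D(G_i,G_j)\to0$. This is an affine-invariant equivalence relation. In coordinates where one component is $\gamma$, its cluster consists exactly of the indices with $s(p_j)\to0$ (Fact 19).

We first show that, after all cancellation inside a cluster, the remaining mass lies where a member of the cluster puts its own mass. We then construct a quadratic function that has a large moment on the nearby clusters and is very large in absolute value on the distant ones. Truncating it removes the distant clusters.

### 5.2 A Single Cluster

The following is a constant-factor version, for nearby components, of the strong observability of [LM]. We prove it in Appendix C.

**Lemma 14.** *If $s(p_i)\le1/(80m)$ for all $i$, then $\|f\|_1$, $\|f/\gamma\|_{L^2(\gamma)}$ and $|\Phi|_R$ are within constant factors of one another.*

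### 5.3 Building the Ellipsoid

Write $\mathrm{ell}(f)=\sup_E|\int_Ef|$, where $E$ ranges over ellipsoids.

**Proposition 15.** *Every sequence of signed mixtures has a subsequence along which $\|f_K\|_1\lesssim\mathrm{ell}(f)$ for every cluster $K$.*

*Proof.* We may scale so that $\max_K\|f_K\|_1=1$, attained at a fixed cluster $K_0$. Choose a member $G_K$ of each cluster, and use coordinates in which $G_{K_0}=\gamma$. Apply Lemma 14 to each cluster in its own coordinates. By Cauchy–Schwarz, for every function $\psi$,
$$\int|\psi|\,|f_K|\lesssim\|\psi\|_{L^2(G_K)}. \tag{3}$$

Call $K$ *near* if the exponent $p$ of $G_K$ has $s(p)=O(1)$, and *far* if $s(p)\to\infty$. Let $B$ be the union of the near clusters. By Fact 19, $s(p_i)=O(1)$ for all $i\in B$.

*Step 1: a product detects $f_B$.* Lemma 14 gives $|\Phi_{K_0}|_R\gtrsim1$. The pair $(\Phi_B,K_0)$ is $O(1)$-separated, so Lemma 13 gives $|\Phi_B|_{2m-2}\gtrsim1$. Let $r$ be the least degree for which $\|\Phi_B^{[r]}\|$ does not tend to zero. Apply Corollary 10 to $\Phi_B^{[r]}$ to obtain $y_1,\dots,y_v$.

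For a basic form $y$, put $\bar y=y-\mathbb E_\gamma y$, so that $\|\bar y\|_{L^2(\gamma)}\le\sqrt2$. The polynomial $\bar y_1\cdots\bar y_v$ has leading part $y_1\cdots y_v$, and it is bounded in $L^2(\gamma)$ by Fact 17. Expand it in Hermite polynomials and use Fact 18. By the choice of $r$, the terms of lower degree contribute $o(1)$. Hence
$$\Big|\int\bar y_1\cdots\bar y_v\,f_B\Big|=r!\,\big|\langle y_1\cdots y_v,\Phi_B^{[r]}\rangle\big|+o(1)\gtrsim1. \tag{4}$$

*Step 2: a basic form detects each far cluster.* Let $G_K=\mathcal N(\mu,I+A)$ be far. If $\|\mu\|\to\infty$, take $y(x)=\mu\cdot x/\|\mu\|$. Otherwise $\|A\|_F\to\infty$. In that case let $A_\pm$ be whichever of the positive and negative parts of $A$ has larger norm, and take $y(x)=x^TA_\pm x/\|A_\pm\|_F$. Then $\mathbb E_{G_K}\bar y=\pm\|A_\pm\|_F+O(1)$. In both cases $|\mathbb E_{G_K}\bar y|\to\infty$.

*Step 3: one quadratic does both jobs.* Extend the list $y_1,\dots,y_v$ by the forms from Step 2 and by $\|x\|^2/\sqrt n$, to get $y_1,\dots,y_J$. For $\theta\in[1,2]^J$ put $Q_\theta=\sum_l\theta_l\bar y_l$. Its quadratic part is positive definite.

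Regard $\int Q_\theta^vf_B$, and $\mathbb E_{G_K}Q_\theta$ for each far $K$, as polynomials in $\theta$. In the first, the coefficient of $\theta_1\cdots\theta_v$ is bounded away from zero by (4). Each of the others has a coefficient tending to infinity. Divide each polynomial by its largest coefficient and pass to a limit. Fix $\theta$ at which none of these nonzero limits vanishes. Then $Q=Q_\theta$ satisfies
$$\Big|\int Q^vf_B\Big|\gtrsim1,\qquad\|Q\|_{L^2(G_K)}\to\infty\ \text{ for every far }K. \tag{5}$$

*Step 4: truncation.* Under $\mathcal N(\mu,\Sigma)$, the function $x^TXx-\operatorname{tr}X$ has mean $\langle X,\Sigma-I\rangle+\mu^TX\mu$ and variance $2\operatorname{tr}\big((X\Sigma)^2\big)+4\mu^TX\Sigma X\mu$. So $\|Q\|_{L^2(G_K)}=O(1)$ for every near $K$. By (3) and Fact 17,
$$\int_{|Q|>\tau}|Q|^v|f_B|\le\frac1\tau\int|Q|^{v+1}|f_B|\lesssim\frac1\tau .$$
Fix a constant $\tau$ that makes this less than half the lower bound in (5).

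For a far cluster, (5) and the Carbery–Wright inequality give $G_K(|Q|\le\tau)\to0$. By (3), $\int_{|Q|\le\tau}|Q|^v|f_K|\to0$. Summing over all clusters,
$$\Big|\int_{|Q|\le\tau}Q^vf\Big|\gtrsim1 .$$

Finally, let $\Psi(u)=\int_{Q\le u}f$. Each set $\{Q\le u\}$ is an ellipsoid or a null set, so $|\Psi|\le\mathrm{ell}(f)$. The last integral equals $\int_{-\tau}^\tau u^v\,d\Psi(u)$, and integration by parts bounds it by $4\tau^v\,\mathrm{ell}(f)$. Thus $\mathrm{ell}(f)\gtrsim1$. ∎

*Proof of Theorem 1.* Otherwise there is a sequence of nonzero $f=F-F'$ with $\mathrm{ell}(f)=o(\|f\|_1)$. Since $\|f\|_1\le\sum_K\|f_K\|_1$, this contradicts Proposition 15. ∎

## 6 Channels and Recursion

### 6.1 Outline

We treat projection and noise together. A *channel* $\mathcal C$ is a map $x\mapsto Mx+Z$ that takes nondegenerate Gaussians to nondegenerate Gaussians. Here $Z$ is an independent Gaussian vector, possibly degenerate or zero.

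To *normalize at* $G_i$, choose affine coordinates on the input and output in which both $G_i$ and $\mathcal CG_i$ are standard. The channel becomes $x\mapsto Px+\mathcal N(0,I-PP^T)$ with $\|P\|_{\rm op}\le1$. The exponential sum of $\mathcal Cf$ is then $\Phi\circ P^T$.

In these coordinates, the *test forms* are
$$\ell_j-\ell_l,\qquad q_j-q_l,\qquad(e^{-p_j}\Phi_S)^{[r]}\qquad(j,l\in[m],\ S\subseteq[m],\ r\le R).$$
They are split, and their number depends only on $m$.

Suppose the channel shrinks a test form of degree $r$ by at most $\eta^r$. We can undo this by magnifying the output by $1/\eta$. We magnify in stages, discarding components as they separate from the one we are following. Ordering scales along a subsequence in this way is in the spirit of Heinrich and Kahn [HK].

### 6.2 Recursion

**Theorem 16.** *Let $f=F-F'$. There is a component $G_i$ of $F$ with the following property. If $0<\eta\le1$ and a channel normalized at $G_i$ satisfies*
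$$\|h\circ P^T\|\ge\eta^{\deg h}\|h\|\quad\text{for every test form }h, \tag{6}$$
*then $\|\mathcal Cf\|_1\ge c_k\,\eta^{4k-2}\|f\|_1$.*

*Proof.* Recall that $4k-2=2m-2$. If the theorem fails, there is a sequence of pairs in which each component of $F$ has a channel and an $\eta$ satisfying (6), with $\|\mathcal Cf\|_1=o(\eta^{2m-2}\|f\|_1)$.

A cluster containing no component of $F$ has $f_K\le0$. Since the positive part of $f$ has mass $\frac12\|f\|_1$, some cluster $K$ containing a component $G_i$ of $F$ has $\|f_K\|_1\gtrsim\|f\|_1$. Take the channel and $\eta$ belonging to $G_i$, and normalize there. Let a tilde denote composition with $P^T$.

For $j\in K$ we have $s(\tilde p_j)\le s(p_j)\to0$. For $j\in K$ and $l\notin K$, (6) gives $s(\tilde p_l-\tilde p_j)\ge\eta\,s(p_l-p_j)\gtrsim\eta$. Partition $K$ into classes by the relation $s(\tilde p_l-\tilde p_j)=o(\eta)$. Fix a class $S$ and an index $j\in S$.

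For a sequence of scales $\lambda\in[\eta,1]$, define
$$S_\lambda=\{l\in[m]:s(\tilde p_l-\tilde p_j)=o(\lambda)\},\qquad V_\lambda=e^{-\tilde p_j}\,\tilde\Phi_{S_\lambda},\qquad\nu(\lambda)=|V_\lambda(\cdot/\lambda)|_R .$$
Then $S_\eta=S$. Also, $S_1$ is the cluster of $\mathcal Cf$ that contains the standard Gaussian. Lemma 14 and Proposition 15, applied to the output, give
$$\nu(1)\lesssim\|(\mathcal Cf)_{S_1}\|_1\lesssim\|\mathcal Cf\|_1 .$$

Given $\lambda$, set
$$\lambda'=\max\Big(\eta,\ \max_{l\in S_\lambda}s(\tilde p_l-\tilde p_j)\Big),$$
so that eventually $\lambda'\le\lambda$. The exponents of $V_\lambda(\cdot/\lambda')$ have $s\le1$. Those indexed by $S_{\lambda'}$ tend to zero, and the others stay away from zero. By Lemma 13,
$$\nu(\lambda')\lesssim|V_\lambda(\cdot/\lambda')|_{2m-2}\le(\lambda/\lambda')^{2m-2}\,\nu(\lambda).$$

Along a subsequence, either $\lambda'=\eta$, or a fixed index attains the maximum and is absent from $S_{\lambda'}$. Starting from $\lambda=1$, we therefore reach $\eta$ in at most $m$ steps. The ratios telescope, giving
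$$\nu(\eta)\lesssim\eta^{-(2m-2)}\|\mathcal Cf\|_1 .$$

By (6), $|e^{-p_j}\Phi_S|_R\le\nu(\eta)$, and hence $|\Phi_S|_R\lesssim\nu(\eta)$. Sum over the classes and apply Lemma 14 to $f_K$:
$$\|f\|_1\lesssim\|f_K\|_1\lesssim|\Phi_K|_R\lesssim\eta^{-(2m-2)}\|\mathcal Cf\|_1 .$$
This is a contradiction. ∎

*Proof of Theorems 2 and 3.* Normalize at the component given by Theorem 16. For orthogonal projection onto a subspace $U$, we have $\|h\circ P^T\|=\|h|_U\|$. Lemma 12(a) gives (6) with $\eta=c(d/n)^{1/4}$, which proves 2(a).

In 2(b), the rows of $M$ become standard Gaussian vectors in the new coordinates, so their span is uniformly random. Lemma 12(b) gives (6) with $\eta=c_\delta(d/n)^{1/2}$.

In Theorem 3, the noise covariance becomes some $\Gamma'\preceq\sigma^2I$, and $P=(I+\Gamma')^{-1/2}$. All singular values of $P$ are at least $\eta=(1+\sigma^2)^{-1/2}$, so (6) holds for every form. ∎

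## 7 The Losses Are Inevitable

One construction proves all of Proposition 4. It is the standard way of matching moments by finite differences, applied to covariances. For $A\succeq0$, consider the terms
$$2^{2-2k}\binom{2k-1}{j}\,\mathcal N(0,I+jA),\qquad0\le j\le2k-1 .$$
Let $F_A$ be the sum over even $j$, and $F'_A$ the sum over odd $j$. Both are $k$-GMMs.

The exponential sum of their difference is $2^{2-2k}(1-e^q)^{2k-1}$, where $q(z)=\frac12z^TAz$. We have $\|q^j\|\le\|q\|^j$. In the other direction, Fact 18 and Jensen's inequality give
$$(2j)!\,\|q^j\|^2=\mathbb E|q(z)|^{2j}\ge(2\|q\|^2)^j .$$
By Lemma 14, there is $\kappa\in(0,1/(2k)]$, depending only on $k$, such that
$$c\|A\|_F^{2k-1}\le D(F_A,F'_A)\le C\|A\|_F^{2k-1}\qquad\text{whenever }\|A\|_F\le\kappa. \tag{7}$$
A channel normalized at $\mathcal N(0,I)$ simply replaces $A$ by $PAP^T$.

*Proof of Proposition 4.* For 2(a), take $A=\kappa I/\sqrt n$. Any linear map of rank at most $d$ is equivalent to an orthogonal projection, and so gives $\|PAP^T\|_F\le\kappa\sqrt{d/n}$.

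For Theorem 3, take the same $A$ and $\Gamma=\sigma^2I$. Then $PAP^T=A/(1+\sigma^2)$.

For 2(b), take $A=\kappa e_1e_1^T$, so that $\|PAP^T\|_F=\kappa\|Pe_1\|^2$. The row space of $M$ is obtained from a uniformly random subspace by shrinking the first coordinate. This can only increase its angle with $e_1$, so $\mathbb E\|Pe_1\|^2\le d/n$. Hence $\|PAP^T\|_F\le100\kappa d/n$ with probability at least $0.99$.

In each case, apply (7) before and after the channel. ∎

Since $F_A\ge2^{2-2k}\gamma$, Lemma 14 also bounds the $\chi^2$ divergence of $F'_A$ from $F_A$ by $C\|A\|_F^{4k-2}$. Distinguishing the noisy pair therefore takes $\Omega_k((1+\sigma^2)^{4k-2})$ samples. This matches the power of $\sigma$ in Corollary 6.

## 8 Conclusions

For a fixed number of components, one ellipsoid witnesses the statistical distance between two mixtures. A linear map needs $\Omega(n)$ dimensions to do the same, and Theorem 2 gives the exact order of the loss for fewer dimensions.

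The dependence on $k$ remains open. Interlaced narrow components on the line show that the constant in Theorem 1 is at most $O(1/k)$, and we do not know whether it can be inverse polynomial. It would also be interesting to know which other families of mixtures can be told apart by thresholding a single linear combination of the components' sufficient statistics.

## A The Univariate Bounds

*Proof of Lemma 7.* Pad with zero terms so that there are exactly $m$, and let $L_i=\frac d{dt}-b_i-2c_it$. For a polynomial $g$, this operator sends $ge^{p_i}$ to $g'e^{p_i}$. On any other term $ge^{p_j}$ it raises the degree of $g$ by at most one.

Apply $L_1$ once, then $L_2$ twice, and in general $L_i$ a total of $2^{i-1}$ times. When $L_i$ is reached, the $i$th term has degree less than $2^{i-1}$, so it is annihilated.

Let $u_0=\Phi,u_1,\dots,u_{R-1}=0$ be the successive results. They satisfy $u_j'=(b_i+2c_it)u_j+u_{j+1}$, for the appropriate $i$. By the product rule, $|u_j(0)|\le C\Lambda^R|\Phi|_R$. Gronwall's inequality on the segment from $0$ to $t$ now gives
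$$\max_j|u_j(t)|\le e^{(\Lambda+1)|t|+\Lambda|t|^2}\max_j|u_j(0)|,$$
which proves the lemma. ∎

We use Proposition 7 of [KMV]: *a nonzero linear combination of $m$ univariate Gaussian densities with distinct variances has at most $2m-2$ zeros.* A bound on sign changes survives pointwise limits. So any combination of $m$ Gaussian densities has at most $2m-2$ sign changes, as does any pointwise limit of such combinations.

*Proof of Lemma 8.* Suppose a sequence has $|\Phi_S|_R>0$ and $|\Phi|_{2m-2}=o(|\Phi_S|_R)$. We may assume that $S$ is fixed and that each $p_i$ converges. Let the distinct limits be $\pi_\alpha$, and write
$$\Phi=\sum_\alpha e^{\pi_\alpha}U_\alpha,\qquad U_\alpha=\sum_{i:\,p_i\to\pi_\alpha}a_ie^{p_i-\pi_\alpha}.$$
By separation, $S$ is a union of these groups. Scale so that $\max_\alpha|U_\alpha|_R=1$. Then $|\Phi|_R$ and $|\Phi_S|_R$ are bounded, so $|\Phi|_{2m-2}\to0$.

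By Lemma 7 and Montel's theorem, we may assume that each $U_\alpha$ converges locally uniformly to an entire function $g_\alpha$. These limits are not all zero.

We claim that they are polynomials. Choose positive $\lambda\to0$ that bounds $s(p_i-\pi_\alpha)$ throughout the group. Lemma 7 bounds $U_\alpha(t/\lambda)$ by $C\lambda^{-R}$ on the unit disc. By Cauchy's estimate, the $r$th coefficient of $U_\alpha$ is $O(\lambda^{r-R})$, which tends to zero for $r>R$.

Thus $\Phi\to\Phi_*=\sum_\alpha g_\alpha e^{\pi_\alpha}$. This limit is nonzero, since one term dominates as $t\to+\infty$. Its Taylor coefficients through degree $2m-2$ vanish.

Write $p_i=b_it+c_it^2$. For a large constant $H$, let $\varphi=\sum_ia_i\,\mathcal N(b_i,2c_i+2H)$. Its Fourier transform is $\Phi(\mathrm i\omega)e^{-H\omega^2}$, which by Lemma 7 has an integrable bound that is uniform along the sequence. So $\varphi$ converges pointwise to the function $\varphi_*$ with transform $\Phi_*(\mathrm i\omega)e^{-H\omega^2}$.

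Now $\varphi_*$ is a nonzero real Schwartz function whose moments through order $2m-2$ vanish. It also has at most $2m-2$ sign changes. Hence some nonzero polynomial $g$ of degree at most $2m-2$ has $g\varphi_*\ge0$ everywhere. Then $\int g\varphi_*>0$, a contradiction. ∎

## B Directions and Subspaces

We may discard forms that are zero or constant. Apply Corollary 10 to each remaining $h_j$. This produces at most $JR$ basic factors in all, counted with repetition.

*Proof of Lemma 11.* Let $X_l$ be the matrices of the quadratic factors, and $u_l$ the vectors of the linear factors. Draw independently $\zeta_l\sim\mathcal N(0,X_l)$ and standard Gaussian scalars $\theta_l,\theta'_l$. Set
$$\xi=\sum_l\theta_l\zeta_l+\sum_l\theta'_lu_l .$$
Since $\operatorname{tr}X_l\le\sqrt n$, we have $\mathbb E\|\xi\|^2\le C\sqrt n$.

Fix $h=h_j$, of degree $r$. Given $\theta$, the vector $\xi$ is a centered Gaussian with covariance $X_\theta=\sum_l\theta_l^2X_l+\sum_lu_lu_l^T$. By Wick's formula, $\mathbb E[h(\xi)^2\mid\theta]$ is a sum of $(2r-1)!!$ inner products of $h\otimes h$ with permuted copies of $X_\theta^{\otimes r}$. Each is at most $\|h\|^2\|X_\theta\|_F^r$. Therefore $\mathbb E\,h(\xi)^2\le C\|h\|^2$.

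For the lower bound, $\mathbb E[h(\xi)\mid\theta,\theta']$ is a polynomial of bounded degree in boundedly many variables. Let $y_1,\dots,y_v$ be the factors belonging to $h$, of which $a$ are quadratic. The coefficient of $\prod\theta_l^2\prod\theta'_l$, taken over these factors, is $r!\,2^{-a}\langle h,y_1\cdots y_v\rangle$. Equivalence of norms in finite dimension and Jensen's inequality give $\mathbb E\,h(\xi)^2\ge c\|h\|^2$.

Finally, $h(\xi)$ is a polynomial of degree at most $2r$ in Gaussian variables. Carbery–Wright, Markov's inequality and a union bound give all the required estimates simultaneously, with positive probability. ∎

*Proof of Lemma 12.* (a) If $d<JR$, take any $U$ containing the vector $\xi$ of Lemma 11. For $h=h_j$ of degree $r$, use $\|h|_U\|\ge|h(\xi)|/\|\xi\|^r$.

Otherwise put $d'=\lfloor d/(JR)\rfloor$ and $b=\lceil n/d'\rceil$. Split each quadratic factor, along an eigenbasis, into $b$ pieces of rank at most $d'$. The norms of the pieces sum to at most $\sqrt b$. Each product has at most $r/2$ quadratic factors. So after expanding and normalizing, some product $y$ of linear factors and pieces has $\|y\|\le1$ and $|\langle h,y\rangle|\ge cb^{-r/4}\|h\|$.

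The vectors and ranges used, over all $j$, span at most $JRd'\le d$ dimensions. Let $U$ contain them. Then $y$ depends only on the projection to $U$, so $\|h|_U\|\ge|\langle h,y\rangle|$.

(b) Let $U$ be the column space of an $n\times d$ standard Gaussian matrix $Z$ with columns $g_1,\dots,g_d$. Then $\|h\circ Z\|\le\|Z\|_{\rm op}^r\|h|_U\|$ and $\mathbb E\|Z\|_{\rm op}\le2\sqrt n$. If $T$ is the tensor of $h$,
$$\|h\circ Z\|^2=\sum_{\alpha\in[d]^r}T(g_{\alpha_1},\dots,g_{\alpha_r})^2 .$$
Expand the expectation of a summand by Wick's formula. As $T$ is symmetric, each term is the squared norm of an iterated partial trace of $T$, and one term is $\|T\|^2$. Hence $\mathbb E\|h\circ Z\|^2\ge d^r\|h\|^2$. Apply Carbery–Wright to the polynomial $\|h\circ Z\|^2$, apply Markov's inequality to $\|Z\|_{\rm op}$, and take a union bound. ∎

## C A Single Cluster

*Proof of Lemma 14.* Let $u=f/\gamma$. It lies in $L^2(\gamma)$, because every $\Sigma_i\prec2I$. Norms of $u$ and $\psi$ below are taken with respect to $\gamma$. In particular $\|f\|_1=\|u\|_1\le\|u\|_2$.

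Let $z$ be a standard complex Gaussian vector, and put $\Lambda=1+\sum_i(|\ell_i(z)|+|q_i(z)|)$. Lemma 7, applied to $t\mapsto\Phi(tz)$ at $t=1$, gives
$$|\Phi(z)|\le Ce^{5\Lambda}\max_{r\le R}|\Phi^{[r]}(z)| .$$

By Fact 18, a linear or quadratic form $y$ has $\mathbb E|y(z)|^{2j}\le(2j)!\,\|y\|^{2j}$. So $\mathbb E\cosh(40m|y(z)|)\le2$ when $\|y\|\le1/(80m)$. Hölder's inequality then gives $\mathbb Ee^{20\Lambda}\le C$. Fact 18 also gives $\mathbb E|h(z)|^4\le(2r)!\,\|h\|^4$ for a form of degree $r$. By Cauchy–Schwarz,
$$\|u\|_2^2=\mathbb E|\Phi(z)|^2\le C|\Phi|_R^2 .$$

Let $\psi$ be the orthogonal projection of $u$ onto polynomials of degree at most $R$. Then $|\Phi|_R\le\|\psi\|_2\le\|u\|_2$, so these three quantities are comparable. By Hölder's inequality and Fact 17,
$$\|\psi\|_2^2=\langle\psi,u\rangle\le\|\psi\|_4\|u\|_{4/3}\le C\|\psi\|_2\,\|u\|_1^{1/2}\|u\|_2^{1/2}.$$
Hence $\|u\|_2\le C\|u\|_1$. ∎

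## D Basic Properties of Gaussians

**Fact 17** ([J, CW]). *Let $Y$ be a nonzero real polynomial of degree at most $r$ in independent standard Gaussians. For $p\ge2$, $\|Y\|_p\le(p-1)^{r/2}\|Y\|_2$ (hypercontractivity). For $\alpha>0$, $\Pr[|Y|\le\alpha\|Y\|_2]\le Cr\alpha^{1/r}$ with an absolute constant $C$ (Carbery–Wright).*

**Fact 18** ([J]). *For a form $h$ of degree $r$, let $\mathsf H[h]$ be the polynomial with leading part $h$ that is orthogonal in $L^2(\gamma)$ to all polynomials of lower degree. Let $z$ be a standard complex Gaussian vector, with $\mathbb E|z_i|^2=1$. For a signed mixture $f$ with exponential sum $\Phi$,*
$$\|\mathsf H[h]\|_{L^2(\gamma)}^2=\mathbb E|h(z)|^2=r!\,\|h\|^2,\qquad\int\mathsf H[h]\,f=r!\,\langle h,\Phi^{[r]}\rangle .$$
*If $f/\gamma\in L^2(\gamma)$, then $f/\gamma=\sum_r\mathsf H[\Phi^{[r]}]$ and $\|f/\gamma\|_{L^2(\gamma)}^2=\mathbb E|\Phi(z)|^2$.*

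**Fact 19.** *Along any sequence, in any dimensions, $D(\mathcal N(\mu,\Sigma),\mathcal N(\mu',\Sigma'))\to0$ if and only if*
$$\|\Sigma^{-1/2}(\mu'-\mu)\|+\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\to0 .$$

*Proof.* By affine invariance, take $\mu=0$ and $\Sigma=I$. The distance tends to zero exactly when the Hellinger affinity tends to one. If $\lambda_j$ are the eigenvalues of $\Sigma'$, the affinity is
$$\exp\Big(-\tfrac14\,\mu'^T(I+\Sigma')^{-1}\mu'\Big)\prod_j\Big(\frac{2\sqrt{\lambda_j}}{1+\lambda_j}\Big)^{1/2}.$$
Every factor is at most one. The product over $j$ tends to one exactly when $\sum_j(\lambda_j-1)^2\to0$. Given this, the first factor tends to one exactly when $\|\mu'\|\to0$. ∎
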